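\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{ex}[lemma]{Example}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\osc}[1]{[\![#1]\!]}

\begin{document}

\title{The Matsaev Ideal is the Threshold for Norm Convergence of Projection and Reflection Methods on a Lattice Cone and a Hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We perturb the inner product of a Hilbert lattice by a compact operator $B$, and apply the von Neumann method, the Douglas--Rachford method, or a convex combination of the two, to the positive cone and a hyperplane meeting it. The iterates converge in norm if the singular values of $B$ satisfy Matsaev's condition $\sum_k s_k(B)/k<\infty$. In infinite dimensions this is sharp: every positive nonincreasing sequence which violates the condition weakly majorizes the singular values of a perturbation for which all these methods can fail. In particular, failure occurs for cones generated by Riesz bases arbitrarily close to orthonormal.
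\end{abstract}

\section{Introduction}

Projection and reflection methods look for a common point of two closed convex subsets of a Hilbert space, using only the nearest point maps of the individual sets. If such a point exists, the \emph{von Neumann method} of alternating projections and the \emph{Douglas--Rachford method} both converge weakly. They need not converge in norm. Hundal \cite{H04} showed this for alternating projections between a cone and a hyperplane, and his example has been simplified and developed in \cite{MR03,K08,BT26}. Counter-examples for the Douglas--Rachford method were given by B\`ui and Combettes \cite{BuC20} for monotone operators, and by B\`ui, Luo and Wang \cite{BLW26} for two convex sets.

The situation is better for the positive cone of a Hilbert lattice. Bauschke and Borwein \cite{BaB93} proved that alternating projections between this cone and a hyperplane meeting it converge in norm. Borwein, Sims and Tam \cite[Th.~3.15(c)]{BST} extended this to a one-parameter family of iterations which joins the von Neumann method to the Douglas--Rachford method. We call their result the \emph{hyperplane theorem}. For some cases of higher codimension, see \cite{BaB93,BST,BM24}.

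These two lines of work leave a wide gap. Cones of Hundal's type are generated by a slowly turning curve, whereas the generators of $\ell^2_+$ are orthogonal. Moreover, the argument of \cite{BST} has two parts of different scope. The first \cite[Lem.~3.6]{BST} needs only a generating cone, and so is indifferent to a change to an equivalent inner product. The second uses the formula $x\mapsto x^+$ for the projection, which such a change generally destroys. It is thus unclear whether the hyperplane theorem is a property of the order or of the metric. The same question arises whenever the methods are preconditioned.

\begin{quote}
We determine how much the inner product may be changed. Replace $\ip{x}{y}$ by an equivalent inner product $\ip{(I+B)x}{y}$, with $B$ compact. We prove that the hyperplane theorem survives if $B$ belongs to the \emph{Matsaev ideal}, that is, if $\sum_k s_k(B)/k<\infty$ (Theorem~\ref{th:positive}). Conversely, in every infinite dimensional Hilbert lattice, and for every positive nonincreasing sequence with $\sum_k\sigma_k/k=\infty$, we construct a counter-example in which $\sum_{i\le k}s_i(B)\le\sum_{i\le k}\sigma_i$ for all $k$ (Theorem~\ref{th:negative}).
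\end{quote}

The first result allows perturbations of any size from any Schatten class with finite exponent, and $B=0$ is the hyperplane theorem. The second shows that a compact perturbation of arbitrarily small norm can defeat all the methods in the family at once. We know of no earlier counter-example whose cone is generated by a Riesz basis, however ill-conditioned.

The Matsaev ideal comes from the theory of Volterra operators, where it governs the boundedness of triangular truncation \cite{M61,GK70}. That phenomenon also underlies our counter-example, which is built from nonnegative triangular matrices that are almost symmetric. The overall plan of carrying a unit vector through infinitely many finite dimensional blocks with summable loss is Hundal's. For the positive result we view each coordinate of the iteration as a Lindley recursion \cite{L52} and absorb the coupling between coordinates, as Harrison and Reiman \cite{HR81} do for reflected paths in an orthant. The estimate is carried out in an interpolation space studied by Pisier and Xu \cite{PX87}.

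Section~\ref{sec:prelim} fixes notation and derives the basic recursion. Section~\ref{sec:suff} proves the sufficient condition. Section~\ref{sec:fail} constructs the counter-examples and draws the consequences for Riesz bases.

\section{Preliminaries}\label{sec:prelim}

Let $\H$ be a real Hilbert lattice with inner product $\ip{\cdot}{\cdot}$, norm $\|\cdot\|$ and positive cone $S$. By Kakutani's representation theorem \cite[Th.~1.b.2]{LT} we may take $\H=L^2(\Omega,\mu)$ with its usual order. We write $x^+$ and $x^-$ for positive and negative parts.

The singular values of a compact operator $B$ are $s_1(B)\ge s_2(B)\ge\cdots$. For a positive nonincreasing sequence $\sigma=(\sigma_k)_{k=1}^\infty$, set
$$\|B\|_{\rm M}:=\sum_{k=1}^\infty\frac{s_k(B)}{k},\qquad
\|B\|_\sigma:=\sup_{k\ge1}\frac{s_1(B)+\dots+s_k(B)}{\sigma_1+\dots+\sigma_k}.$$
Clearly $\|B\|\le\sigma_1\|B\|_\sigma$, and summation by parts gives
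\begin{equation}\label{eq:abel}
\|B\|_{\rm M}=\sum_{k=1}^\infty\frac{s_1(B)+\dots+s_k(B)}{k(k+1)}\le\|B\|_\sigma\sum_{k=1}^\infty\frac{\sigma_k}{k}.
\end{equation}

\begin{fact}[Singular values]\label{fact:sv}
We have $s_k(B)=\inf\{\|B-F\|:\operatorname{rank}F<k\}=s_k(B^*)$ and $s_k(XBY)\le\|X\|s_k(B)\|Y\|$. Each sum $s_1+\dots+s_k$ is a norm. Hence $\|\cdot\|_{\rm M}$ and $\|\cdot\|_\sigma$ are norms where they are finite.
\end{fact}
\begin{proof} See \cite[Ch.~II]{GK69}. \end{proof}

\begin{fact}[Cotlar--Stein lemma]\label{fact:cs}
If finitely many operators $W_j$ satisfy $\|W_i^*W_j\|\le c_{|i-j|}^2$ and $\|W_iW_j^*\|\le c_{|i-j|}^2$, where $c_l\ge0$, then $\|\sum_jW_j\|\le\sum_{l\in\mathbb Z}c_{|l|}$.
\end{fact}
\begin{proof} See \cite[Ch.~VII]{S93}. \end{proof}

We call $B$ \emph{admissible} if it is compact and self-adjoint, and $G:=I+B$ is positive definite and invertible. Then $\ip{x}{y}_G:=\ip{Gx}{y}$ is an equivalent inner product, with norm $\|\cdot\|_G$. The \emph{projection} $P_C$ onto a closed convex set $C$, and the \emph{reflection} $R_C:=2P_C-I$, are always taken with respect to $\|\cdot\|_G$. Orthogonality and adjoints refer to the original inner product unless we say otherwise. The variational characterization of the projection onto a cone reads
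\begin{equation}\label{eq:proj}
z=P_Sx\iff z\ge0,\quad G(z-x)\ge0,\quad\ip{G(z-x)}{z}=0.
\end{equation}

Let $A$ be a closed hyperplane with $A\cap S\ne\emptyset$. For $\gamma\in[0,1]$ and $x_0\in\H$ we study
\begin{equation}\label{eq:iter}
x_{n+1}:=T_\gamma x_n,\quad\text{where}\quad T_\gamma:=(1-\gamma)P_AP_S+\gamma\,\frac{I+R_AR_S}{2}.
\end{equation}
This is the von Neumann sequence if $\gamma=0$ and the Douglas--Rachford sequence if $\gamma=1$. These are exactly the iterations of \cite[Th.~3.15(c)]{BST}, the three relaxation parameters used there being $\frac{1-\gamma}2$, $\frac{1-\gamma}2$ and $\frac\gamma{1+\gamma}$.

\begin{fact}[Weak convergence]\label{fact:weak}
The sequence \eqref{eq:iter} converges weakly to a fixed point of $T_\gamma$, and its $G$-distance to each fixed point is nonincreasing. Thus it converges in norm if some subsequence does.
\end{fact}
\begin{proof}
The operator $T_\gamma$ is averaged and fixes $A\cap S$. See \cite[Pr.~5.15]{BaC11} and \cite[Ex.~3.5]{BST}.
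\end{proof}

Write $A=\{x:\ip ax=\beta\}$, normalized so that $u:=G^{-1}a$ has $\|u\|_G=1$. To the sequence \eqref{eq:iter} we attach
$$z_n:=P_Sx_n,\quad w_n:=G(z_n-x_n),\quad \epsilon_n:=\ip{a}{z_n}-\beta,\quad \theta_n:=\ip{a}{z_n-x_n}.$$
All four sequences are bounded. By \eqref{eq:proj}, $z_n$ and $w_n$ are nonnegative with disjoint supports.

\begin{lemma}[The basic recursion]\label{lem:rec}
Let $\lambda_n:=\epsilon_{n-1}+\gamma\theta_{n-1}$. For $n\ge1$,
\begin{equation}\label{eq:rec}
x_n=z_{n-1}-\lambda_nu,\qquad G(z_n-z_{n-1})=w_n-\lambda_na,\qquad\theta_n=\epsilon_n+\gamma\theta_{n-1}.
\end{equation}
Furthermore, $\sum_n\big(\epsilon_n^2+(1-\gamma^2)\theta_n^2\big)<\infty$.
\end{lemma}
\begin{proof}
The first identity follows from $P_Ax=x-(\ip ax-\beta)u$. It implies the second, and also $\ip a{x_n}-\beta=-\gamma\theta_{n-1}$, which gives the third. Let $y\in A\cap S$. The decomposition $x_{n+1}-y=(z_n-y-\epsilon_nu)-\gamma\theta_nu$ is $G$-orthogonal, so
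$$\|x_{n+1}-y\|_G^2=\|z_n-y\|_G^2-\epsilon_n^2+\gamma^2\theta_n^2.$$
Also $\|z_n-y\|_G^2\le\|x_n-y\|_G^2-\|z_n-x_n\|_G^2\le\|x_n-y\|_G^2-\theta_n^2$. Combine these and sum over $n$.
\end{proof}

\section{A Sufficient Condition for Norm Convergence}\label{sec:suff}

When $B\ne0$, the pointwise monotonicity used in \cite{BaB93,BST} is no longer available. We bound the pointwise oscillation instead. For a finite real sequence $f=(f_0,\dots,f_n)$ and $\eta\ge0$, let $\Var f:=\sum_k|f_k-f_{k-1}|$ and
$$E(\eta,f):=\min\{\Var g:\|f-g\|_\infty\le\eta\},\qquad [f]:=\Big(\int_0^\infty E(\eta,f)\,d\eta\Big)^{1/2}.$$

\begin{lemma}[The oscillation seminorm]\label{lem:osc}
\leavevmode
\begin{enumerate}[(a)]
\item $[\,\cdot\,]$ is a seminorm, and does not decrease when a sequence is extended.
\item If $k_0<\dots<k_l$, then $\sum_i(|f_{k_i}-f_{k_{i-1}}|-2\eta)^+\le E(\eta,f)$. In particular, $|f_j-f_k|\le2[f]$ for all $j,k$.
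\item $[f]\le\Var f$ and $[f]^2\le2\sum_kf_k^2$.
\item If $y_0=0$ and $y_k=(y_{k-1}+f_k-f_{k-1}-c_k)^+$ with $c_k\ge0$, then $[y]\le2[f]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $E(\eta,f)\le\Var f$, and $E(\eta,f)=0$ for $\eta\ge\Var f$. Replacing the entries of modulus at most $\eta$ by zero gives $E(\eta,f)\le2\sum_{|f_k|>\eta}|f_k|$. Integration yields (c).

Each $E(\eta,\cdot)$ is convex, and $E(\eta,tf)=|t|E(\eta/|t|,f)$ for $t\ne0$. Hence $[\,\cdot\,]$ is absolutely homogeneous with a convex unit ball, and is a seminorm. Extending $f$ cannot decrease $E$, so (a) holds. The first part of (b) is the triangle inequality, and the second follows by integrating it for a single increment.

For (d), fix the $c_k$. By induction, $y_k=\max_{0\le j\le k}(f_k-f_j-c_{j+1}-\dots-c_k)$. So the map $f\mapsto y$ is $2$-Lipschitz for $\|\cdot\|_\infty$. Since $y_0=0$ and $y\ge0$, it also satisfies $\Var y\le2\sum_k(y_k-y_{k-1})^+\le2\Var f$. Applying this map to a minimizer for $E(\eta,f)$ shows that $E(2\eta,y)\le2E(\eta,f)$. Therefore $[y]^2\le4[f]^2$.
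\end{proof}

For $F=(F_0,\dots,F_n)\in\H^{n+1}$ define
$$\osc F:=\Big(\int_\Omega[F(\omega)]^2\,d\mu(\omega)\Big)^{1/2}.$$
This is a continuous seminorm on $\H^{n+1}$. Operators on $\H$ act on such sequences term by term.

The seminorm $[\,\cdot\,]$ is equivalent to that of the real interpolation space, with parameters $(1/2,2)$, between sequences of bounded variation and bounded sequences. The insight that this space is nearly Hilbertian is due to Pisier and Xu \cite{PX87}, and the next lemma is an estimate of their kind. We prove it directly, since the exact power of the logarithm matters here.

\begin{lemma}[Operators of finite rank]\label{lem:rank}
Let $U$ be an operator on $\H$ with $\|U\|\le1$ and rank at most $N\ge1$, and put $\kappa:=3+\log_2N$. Then $\osc{UF}\le80\kappa\,\osc F$ for every finite sequence $F$.
\end{lemma}
\begin{proof}
Let $Y:=UF$. For $j\in\mathbb Z$ define a sequence $Y^j$ by $Y^j_0:=Y_0$ and
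$$Y^j_k:=\begin{cases}Y^j_{k-1}&\text{if }\|Y_k-Y^j_{k-1}\|\le2^j,\\ Y_k&\text{otherwise.}\end{cases}$$
Let $\nu_j$ be the number of times that $Y^j$ changes value. It suffices to prove
\begin{equation}\label{eq:two}
\text{(i)}\ \ \sum_j4^j\nu_j\le64\kappa\,\osc F^2,\qquad\qquad\text{(ii)}\ \ \osc Y^2\le90\kappa\sum_j4^j\nu_j.
\end{equation}

(i) Let $h:=(\sum_l\varphi_l^2)^{1/2}$, where $(\varphi_l)$ is an orthonormal basis of $(\ker U)^\perp$. Then $\|h\|\le\sqrt N$, and Minkowski's inequality gives $\|Ug\|\le\int h|g|\,d\mu$ for all $g\in\H$. Fix $j$ and define the functions $r_0:=2^jh/(2\sqrt N)$ and $r_1:=2^jh$.

Suppose $\|Ug\|>2^j$. Write $|g|=g_1+g_2+g_3$ with $g_1:=\min(|g|,r_0)$ and $g_3:=(|g|-r_1)^+$. Then
$$2^j<\|Ug\|\le2^{j-1}+\|g_2\|+\int hg_3\,d\mu,$$
so one of the last two terms exceeds $2^{j-2}$. As $r_1-r_0\ge2^{j-1}h$, it follows that
$$\int_\Omega\int_{r_0}^{r_1}(|g|-r)^+\,dr\,d\mu=\int_\Omega\Big(\frac{g_2^2}{2}+(r_1-r_0)g_3\Big)d\mu\ge\frac{4^j}{32}.$$
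If $k_0=0$ and $k_1<k_2<\cdots$ are the times at which $Y^j$ changes, this applies to each $g=F_{k_i}-F_{k_{i-1}}$. Summing over $i$ and using Lemma~\ref{lem:osc}(b), we obtain
$$4^j\nu_j\le32\int_\Omega\int_{r_0(\omega)}^{r_1(\omega)}E(r/2,F(\omega))\,dr\,d\mu(\omega).$$
For fixed $\omega$, a number $r>0$ lies in $[r_0(\omega),r_1(\omega)]$ for at most $\kappa$ values of $j$. Summation over $j$ proves (i).

(ii) Now form $h$ in the same way from an orthonormal basis of the range of $U$. Then $\|h\|\le\sqrt N$, and $|v|\le\|v\|h$ for every $v$ in this range. We have $Y^j=Y$ for all sufficiently negative $j$, and $Y^j$ is constant for all large $j$. Thus $Y-Y_0=\sum_j(Y^j-Y^{j+1})$ is a finite sum. Its $j$th term starts at zero and changes value at most $\nu_j+\nu_{j+1}$ times. Hence
$$Y_k-Y_0=\sum_j\sum_i v_{ji}\,\chi_{I_{ji}}(k),\qquad\|v_{ji}\|\le3\cdot2^j,$$
where, for each $j$, the $I_{ji}$ are at most $\nu_j+\nu_{j+1}$ disjoint intervals of indices, $\chi$ denotes an indicator function, and the $v_{ji}$ lie in the range of $U$.

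Fix $\eta>0$ and $\omega$ with $h(\omega)>0$. Put $R_j:=3\cdot2^jh(\omega)$, so that $|v_{ji}(\omega)|\le R_j$. Delete from the double sum all terms with $R_j\le\eta/4$. Also delete those with $\eta/4<R_j\le N\eta$ and $|v_{ji}(\omega)|\le\eta/(2\kappa)$; these involve at most $\kappa$ values of $j$. Each of the two deletions alters the sequence $Y(\omega)$ by at most $\eta/2$ in the supremum norm. A surviving term contributes at most $2|v_{ji}(\omega)|$ to the variation, and it survives only if $\eta<2\kappa|v_{ji}(\omega)|$ or $\eta<R_j/N$. Integration in $\eta$ gives
$$[Y(\omega)]^2\le\sum_{j,i}\Big(4\kappa\,v_{ji}(\omega)^2+\frac{2R_j^2}{N}\Big).$$
This is trivially true where $h(\omega)=0$. Integration over $\Omega$ now gives
$$\osc Y^2\le9(4\kappa+2)\sum_j4^j(\nu_j+\nu_{j+1}),$$
which implies (ii).
\end{proof}

\begin{corollary}\label{cor:mats}
There is an absolute constant $C_0$ such that $\osc{BF}\le C_0\|B\|_{\rm M}\osc F$ for every operator $B$ in the Matsaev ideal and every finite sequence $F$.
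\end{corollary}
\begin{proof}
The Schmidt expansion gives $B=\sum_N(s_N(B)-s_{N+1}(B))U_N$, convergent in operator norm, where $\|U_N\|\le1$ and $\operatorname{rank}U_N\le N$. Choose $C_0$ with $80(3+\log_2N)\le C_0\sum_{k\le N}1/k$ for all $N$. Apply Lemma~\ref{lem:rank} to each term and exchange the order of summation.
\end{proof}

\begin{theorem}[Norm convergence under Matsaev perturbations]\label{th:positive}
Let $\H$ be a Hilbert lattice with positive cone $S$, let $B$ be admissible with $\sum_ks_k(B)/k<\infty$, and let $A$ be a closed hyperplane meeting $S$. For every $\gamma\in[0,1]$ and $x_0\in\H$, the sequence \eqref{eq:iter} converges in norm to a point $x$ with $P_Sx\in A\cap S$.
\end{theorem}
\begin{proof}
Since $\epsilon_n\to0$, only norm convergence needs proof.

\emph{Step 1: reduction to $a\ge0$, $\beta=0$ and $\sum_n\lambda_n^-<\infty$.} Put $t_n:=\sum_{k=1}^n\lambda_k$ and $W_n:=\sum_{k=1}^nw_k$. By \eqref{eq:rec},
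$$G(z_n-z_0)=W_n-t_na.$$
We begin as in \cite[Lem.~3.6]{BST}. If $(t_n)$ has a bounded subsequence, then the increasing sequence $(W_n)$ is bounded and so converges in norm. Hence $(z_n)$ has a norm convergent subsequence. So does $(x_n)$, since $(\lambda_n)$ is bounded, and Fact~\ref{fact:weak} finishes the proof.

Otherwise $t_n\to+\infty$ or $t_n\to-\infty$, because its increments are bounded. Changing the sign of $(a,\beta)$ if necessary, assume the former. Then $a=\lim W_n/t_n\ge0$, and so $\beta\ge0$. Pairing the second identity in \eqref{eq:rec} with $z_n$ gives
$$\lambda_n(\beta+\epsilon_n)=\ip{z_{n-1}-z_n}{z_n}_G\le\tfrac12\big(\|z_{n-1}\|_G^2-\|z_n\|_G^2\big).$$
The partial sums of $\lambda_n\epsilon_n=\epsilon_{n-1}\epsilon_n+\gamma\theta_{n-1}\epsilon_n$ are bounded. For $\gamma<1$ this follows from Lemma~\ref{lem:rec} and the Cauchy--Schwarz inequality. For $\gamma=1$, use in addition $2\theta_{n-1}\epsilon_n=\theta_n^2-\theta_{n-1}^2-\epsilon_n^2$. Thus $\beta t_n$ is bounded above. It follows that $\beta=0$ and $\epsilon_n=\ip a{z_n}\ge0$.

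If $\gamma<1$, then $\theta_n\ge\gamma^n\theta_0$, so $\lambda_n^-\le\gamma^n|\theta_0|$. If $\gamma=1$, then $(\theta_n)$ is nondecreasing. Were it always negative, $t_n\le\sum_{k<n}\epsilon_k=\epsilon_0+\theta_{n-1}-\theta_0$ would be bounded above. So $\theta_n$ and $\lambda_n$ are eventually nonnegative. In both cases $\sum_n\lambda_n^-<\infty$.

\emph{Step 2: a dense set of functionals has bounded oscillation.} Set $z_{-1}:=0$ and $Z^N:=(z_{-1},z_0,\dots,z_N)$. Consider the linear subspace
$$\mathcal D:=\Big\{\varphi\in\H:\ \sup_N\big[(\ip{z_n}{\varphi})_{n=-1}^N\big]<\infty\Big\}.$$
If $|\varphi|\le a$, then $|\ip{z_n}\varphi|\le\epsilon_n$ for $n\ge0$. So $\varphi\in\mathcal D$ by Lemmas~\ref{lem:rec} and \ref{lem:osc}(c). If $\psi\ge0$ and $\ip a\psi=0$, then $(\ip{z_n}{G\psi})_{n\ge0}$ is bounded, and nondecreasing by \eqref{eq:rec}. So $G\psi\in\mathcal D$, again by Lemma~\ref{lem:osc}(c).

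Now let $v\perp\mathcal D$. Taking $\varphi=a\operatorname{sgn}v$ shows that $\ip a{|v|}=0$. We may then take $\psi=v^\pm$, which gives $\ip v{Gv}=0$ and $v=0$. Thus $\mathcal D$ is dense.

By dominated convergence, $\sum_ks_{k+R}(B)/k\to0$ as $R\to\infty$. Truncating the Schmidt expansion of $B$ and approximating its vectors from $\mathcal D$, we can therefore write
$$B=B_0+B_1,\qquad B_0=\sum_{l=1}^R\ip{\cdot}{\varphi_l}\psi_l,\qquad \varphi_l\in\mathcal D,\quad\psi_l\in\H,\qquad\|B_1\|_{\rm M}\le\frac1{4C_0}.$$
By the definition of $\mathcal D$, $\sup_N\osc{B_0Z^N}<\infty$.

\emph{Step 3: the pointwise oscillation is bounded.} Since $z_n$ and $w_n$ are nonnegative and disjoint, $z_n=(z_n-w_n)^+$. So \eqref{eq:rec} gives
$$z_n=\big(z_{n-1}-\lambda_na-B(z_n-z_{n-1})\big)^+\qquad(n\ge1).$$
Let $g_{-1}:=0$, let $g_n:=Gz_0+a\sum_{k=1}^n\lambda_k^-$ for $n\ge0$, and let $f_n:=g_n-Bz_n$. With $\lambda_0:=0$, we have
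$$z_n=(z_{n-1}+f_n-f_{n-1}-\lambda_n^+a)^+\qquad(n\ge0).$$
Apply Lemma~\ref{lem:osc}(c),(d) at almost every $\omega$, and Corollary~\ref{cor:mats} to $B_1$. This yields
$$\osc{Z^N}\le2\Big(\|Gz_0\|+\|a\|\sum_n\lambda_n^-\Big)+2\osc{B_0Z^N}+\tfrac12\osc{Z^N}.$$
As $\osc{Z^N}$ is finite, it is bounded independently of $N$. By monotone convergence, the function $\Psi(\omega):=\sup_N[Z^N(\omega)]$ belongs to $\H$.

Lemma~\ref{lem:osc}(b) shows that $0\le z_n\le2\Psi$. It also shows that, where $\Psi(\omega)<\infty$, the sequence $(z_n(\omega))$ cannot make infinitely many successive oscillations of a fixed positive size, and hence converges. By dominated convergence, $(z_n)$ converges in norm. As in Step~1, so does $(x_n)$.
\end{proof}

\section{Failure of Norm Convergence}\label{sec:fail}

In the next two lemmas, $\sigma$ is a positive nonincreasing sequence with $\sum_k\sigma_k/k=\infty$. We write $e_1,\dots,e_n$ for the standard basis of $\R^n$, and $\one=\one_n:=n^{-1/2}(1,\dots,1)$ for the constant \emph{unit} vector.

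\begin{lemma}[Almost symmetric triangular matrices]\label{lem:tri}
For $q\ge1$ there are strictly lower triangular $2^q\times2^q$ matrices $L=L_q$, with nonnegative entries and $\|L\|\le1$, such that
$$\|L-L^*\|_\sigma\to0,\qquad\|L\one-\one\|\to0,\qquad\|L^*\one-\one\|\to0\qquad(q\to\infty).$$
\end{lemma}
\begin{proof}
For $0\le j\le q$, divide $\{1,\dots,2^q\}$ into $2^j$ consecutive cells of equal length, called the cells of level $j$. Let $E_j$ be the orthogonal projection which averages over each of them. Let $V_j$ be $E_j$ followed by a shift of one cell towards higher indices, the first cell being filled with zeros. Then $V_j$ is a nonnegative, strictly lower triangular contraction. The matrix $W_j:=V_j-V_j^*$ is skew-symmetric, with $W_j=E_jW_jE_j$ and $\|W_j\|\le2$.

Suppose $i\le j$ and $v=E_iv$. Then $V_jv-v$ vanishes outside the first level $j$ cell of each level $i$ cell. The same holds for $V_j^*v-v$ with ``last'' in place of ``first''. Hence
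\begin{equation}\label{eq:shift}
\|V_jv-v\|,\ \|V_j^*v-v\|\le2\cdot2^{(i-j)/2}\|v\|.
\end{equation}
Consequently $\|W_jW_i\|\le8\cdot2^{-|i-j|/2}$ for all $i,j$. By Fact~\ref{fact:cs}, there is an absolute constant $C_1$ such that $\|\sum_j\alpha_jW_j\|\le C_1\max_j|\alpha_j|$ for all real $\alpha_j$. Define
$$L:=\frac1{\Lambda_q}\sum_{j=1}^q\sigma_{2^j}V_j,\qquad\Lambda_q:=\sum_{j=1}^q\sigma_{2^j}.$$
By Cauchy condensation, $\Lambda_q\to\infty$. Fix $k\ge1$. In $L-L^*=\Lambda_q^{-1}\sum_j\sigma_{2^j}W_j$, the terms with $2^j<k$ sum to a matrix of rank less than $k$, since the ranges of the $E_j$ are nested. The other terms sum to a matrix of norm at most $C_1\sigma_k/\Lambda_q$. So $s_k(L-L^*)\le C_1\sigma_k/\Lambda_q$, which proves the first limit. By \eqref{eq:shift} with $i=0$, the other two quantities are at most $2\sigma_1\Lambda_q^{-1}\sum_{j\ge1}2^{-j/2}$.
\end{proof}

The next lemma moves a unit vector from one block of coordinates to another with almost no loss. The coordinates of the first block are driven to zero one at a time, while the constraints $x\ge0$ push the mass into the second block. Vectors in $\R^{2n}$ are written as pairs of vectors in $\R^n$.

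\begin{lemma}[Building block]\label{lem:block}
Let $0<\delta\le1/4$. There exist $n\ge1$, $c>0$, a unit vector $r\in\R^n_+$, points $\xi_0,\dots,\xi_n\in\R^{2n}_+$, and a symmetric matrix
$$B=\begin{pmatrix}X&K^*\\K&0\end{pmatrix}\quad\text{with}\quad\|B\|_\sigma\le\delta,$$
such that the following hold for $t=1,\dots,n$.
\begin{enumerate}[(a)]
\item $\|\xi_0-(\one,0)\|\le\delta$ and $\|\xi_n-(0,r)\|\le\delta$.
\item Each point $(v,v')$ of the segment $[\xi_{t-1},\xi_t]$ has norm at least $1/2$, and satisfies $v'\le2r$ and $v_i=0$ for $i<t$.
\item $(I+B)(\xi_t-\xi_{t-1})=(-ce_t+d_t,\ y_t)$, where $d_t\in\operatorname{span}\{e_i:i<t\}$, $y_t\ge0$, and $(0,y_t)$ is orthogonal to $[\xi_{t-1},\xi_t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $M>0$ with $\tanh M>1-\delta$. Take $L$ from Lemma~\ref{lem:tri}, with $n=2^q$ to be chosen large, and put
$$C:=\cosh(ML),\qquad D:=\sinh(ML).$$
Both matrices are nonnegative and lower triangular. The diagonal entries of $C$ are one, those of $D$ are zero, and $C^2-D^2=I$. Define
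$$K:=(D^*-D)C^{-1},\qquad X:=(C^*-C+K^*D^*)C^{-1}.$$
Then $X$ is symmetric, because
$$C^*XC=(C^*)^2-C^*C+(D-D^*)D^*=I-C^*C+DD^*.$$
Direct multiplication gives the key identity
\begin{equation}\label{eq:key}
(I+B)(-Cv,\ D^*v)=(-C^*v,\ Dv)\qquad(v\in\R^n).
\end{equation}

By telescoping and Fact~\ref{fact:sv}, $\|L^p-(L^*)^p\|_\sigma\le p\|L-L^*\|_\sigma$. So $\|C-C^*\|_\sigma$ and $\|D-D^*\|_\sigma$ are at most $Me^M\|L-L^*\|_\sigma$, which tends to zero as $q\to\infty$. In the same way, $\|C-\cosh(M(L+L^*)/2)\|\to0$. The hyperbolic cosine of a symmetric matrix has all eigenvalues at least one, so $\|C^{-1}\|\le2$ for large $q$. Since $\|D\|\le e^M$, we conclude that $\|B\|_\sigma\to0$.

Let $\one_{\le t}:=n^{-1/2}\sum_{i\le t}e_i$ and $\one_{>t}:=\one-\one_{\le t}$, and set
$$\xi_t:=\frac{(C\one_{>t},\ D^*\one_{\le t})}{\cosh M},\qquad r:=\frac{D^*\one}{\|D^*\one\|},\qquad c:=\frac1{\sqrt n\cosh M}.$$
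We have $\|L^p\one-\one\|\le p\|L\one-\one\|$, and likewise for $L^*$. Hence, as $q\to\infty$, the vectors $C\one$ and $C^*\one$ are within $o(1)$ of $(\cosh M)\one$, and the vectors $D\one$ and $D^*\one$ are within $o(1)$ of $(\sinh M)\one$. This proves (a) for large $q$. It also gives, uniformly in $t$,
$$\ip{\xi_t}{(\one,\one)}=\frac{\ip{\one_{>t}}{C^*\one}+\ip{\one_{\le t}}{D\one}}{\cosh M}\ge\tanh M-o(1).$$
For large $q$ this is at least $3/4$, so every point of every segment has norm at least $3/(4\sqrt2)>1/2$. The second component of $\xi_t$ increases with $t$, and is at most $2r$ when $t=n$. By triangularity, on $[\xi_{t-1},\xi_t]$ the first component is supported on indices $i\ge t$, and the second on indices $i<t$. This proves (b).

Finally, $\xi_t-\xi_{t-1}=c(-Ce_t,D^*e_t)$, which \eqref{eq:key} maps to $c(-C^*e_t,De_t)$. The vector $C^*e_t-e_t$ is supported on indices $i<t$, while $De_t$ is nonnegative and supported on indices $i>t$. This proves (c).
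\end{proof}

\begin{theorem}[Failure beyond the Matsaev ideal]\label{th:negative}
Let $\H$ be an infinite dimensional Hilbert lattice with positive cone $S$, and let $\sigma$ be positive and nonincreasing with $\sum_k\sigma_k/k=\infty$. There exist an admissible $B$ with
$$s_1(B)+\dots+s_k(B)\le\sigma_1+\dots+\sigma_k\quad\text{for all }k,$$
a closed hyperplane $A$ through the origin, and $x_0\in S$, such that for every $\gamma\in[0,1]$ the sequence \eqref{eq:iter} satisfies
$$\|P_Sx_n-y\|\ge1/4\quad\text{for all }n\ge0\text{ and }y\in A\cap S.$$
In particular, neither $(x_n)$ nor $(P_Sx_n)$ converges in norm. If $\H=\ell^2$, we can also arrange that $A\cap S=\{0\}$.
\end{theorem}
\begin{proof}
After scaling $\sigma$ down, assume $\sigma_1\le1$. Put $\delta:=1/48$.

\emph{Step 1: the inner product.} Apply Lemma~\ref{lem:block} successively with tolerances $\delta_1,\delta_2,\dots$, obtaining $n_m$, $r_m$, $B_m$ and points $\xi_{m,t}$. Let $\ell_m:=\sum_t\|\xi_{m,t}-\xi_{m,t-1}\|$. We choose the tolerances so that
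$$\delta_m\le2^{-m}\delta,\qquad\delta_{m+1}\ell_m\le2^{-m}\delta.$$
Put $n_0:=1$ and $r_0:=1$. Since $\H$ is infinite dimensional, it contains a sequence of disjoint nonnegative unit vectors. Set one aside, and group the others into blocks of sizes $n_{m-1}n_m$ for $m\ge1$. Identify the span $\H_m$ of the $m$th block with $\R^{n_{m-1}}\otimes\R^{n_m}$, preserving order and inner product. Define
$$J_m:\R^{2n_m}\to\H_m\oplus\H_{m+1},\qquad J_m(v,v'):=r_{m-1}\otimes v+v'\otimes\one_{n_{m+1}}.$$
This is an isometry which takes the standard basis to disjoint nonnegative vectors, and
\begin{equation}\label{eq:glue}
J_m(0,r_m)=J_{m+1}(\one_{n_{m+1}},0).
\end{equation}
Let $B:=\sum_mJ_mB_mJ_m^*$. This operator is compact and self-adjoint, with $\|B\|\le\|B\|_\sigma\le\delta$. So it is admissible, has the required singular values, and satisfies $\frac12I\le G\le\frac32I$.

\emph{Step 2: a reference path.} List the segments $J_m[\xi_{m,t-1},\xi_{m,t}]$ in lexicographic order of $(m,t)$, as $[p_i,q_i]$ for $i\ge1$. Let $\Gamma\subseteq S$ be their union. To the $i$th segment attach $k_i:=J_m(e_t,0)$. The $k_i$ are disjoint nonnegative unit vectors, and $k_j\perp[p_i,q_i]$ for $j<i$. By \eqref{eq:glue} and Lemma~\ref{lem:block}(a),
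\begin{equation}\label{eq:gaps}
\sum_i\|p_{i+1}-q_i\|\le\sum_m(\delta_m+\delta_{m+1})\le2\delta.
\end{equation}
By \eqref{eq:glue} and Lemma~\ref{lem:block}(b), each point of $\Gamma$ is dominated by a finite linear combination of the $k_i$. Hence
\begin{equation}\label{eq:supp}
y\ge0\text{ and }y\perp k_i\text{ for all }i\ge1\quad\Longrightarrow\quad y\perp\Gamma.
\end{equation}

Consider a segment $[p_i,q_i]$ from the $m$th building block. Only the summands of $B$ with indices $m-1$, $m$ and $m+1$ can act nontrivially on $q_i-p_i\in\H_m\oplus\H_{m+1}$. If $m>1$, then $J_{m-1}^*(q_i-p_i)$ has the form $(0,v')$. Since the lower right block of $B_{m-1}$ is zero, the summand with index $m-1$ maps $q_i-p_i$ into $\operatorname{span}\{k_j:j<i\}$. The identity together with the $m$th summand is described by Lemma~\ref{lem:block}(c). The summand with index $m+1$ has norm at most $\delta_{m+1}$. Altogether,
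\begin{equation}\label{eq:seg}
G(q_i-p_i)=-c_ik_i+\sum_{1\le j<i}d_{ij}k_j+y_i+\rho_i',
\end{equation}
where $c_i>0$, $d_{ij}\in\R$, $y_i\ge0$, $y_i\perp[p_i,q_i]$, and $\sum_i\|\rho_i'\|\le\sum_m\delta_{m+1}\ell_m\le\delta$.

\emph{Step 3: the hyperplane.} Choose $b_1,b_2,\ldots>0$ recursively, so small that $\tau_i:=c_i/b_i$ and $v_i:=(q_i-p_i)/\tau_i$ satisfy
\begin{equation}\label{eq:choice}
\tau_i\ge2,\qquad\|v_i\|\le2^{-i}\delta,\qquad b_i\sum_{j<i}\tau_j\le2^{-i}\delta,\qquad|d_{ij}|\le\tau_ib_j\quad(j<i).
\end{equation}
In particular, $\sum_ib_i<\infty$. Let $k_0\ge0$ be a unit vector orthogonal to all $k_i$ with $i\ge1$, such as the vector set aside above. If $\H=\ell^2$, take $k_0$ strictly positive at every coordinate outside their supports. Define
$$b:=k_0+\sum_{i\ge1}b_ik_i,\qquad A:=\{x:\ip bx=0\}.$$
If $\H=\ell^2$, then $b$ is strictly positive and $A\cap S=\{0\}$. In general, \eqref{eq:supp} shows that $k_0$ and $A\cap S$ are orthogonal to $\Gamma$. So by Lemma~\ref{lem:block}(b),
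\begin{equation}\label{eq:far}
\|\zeta-y\|\ge1/2\qquad(\zeta\in\Gamma,\ y\in A\cap S).
\end{equation}

Divide \eqref{eq:seg} by $\tau_i$ and add $b$. The terms $\pm b_ik_i$ cancel, leaving $Gv_i+b=\hat y_i+\rho_i$, where
$$\hat y_i:=k_0+\sum_{1\le j<i}\Big(b_j+\frac{d_{ij}}{\tau_i}\Big)k_j+\frac{y_i}{\tau_i},\qquad\rho_i:=\sum_{j>i}b_jk_j+\frac{\rho_i'}{\tau_i}.$$
We have $\hat y_i\perp[p_i,q_i]$, and \eqref{eq:choice} gives $\hat y_i\ge0$ and $\sum_i\tau_i\|\rho_i\|\le2\delta$. It follows from \eqref{eq:proj} that
\begin{equation}\label{eq:exact}
P_S\big(\zeta-hG^{-1}b+hG^{-1}\rho_i\big)=\zeta+hv_i\quad\text{whenever }h\ge0\text{ and }\zeta+hv_i\in[p_i,q_i].
\end{equation}

\emph{Step 4: the iterates follow the path.} Take $x_0:=p_1$ and any $\gamma\in[0,1]$. In the notation of Section~\ref{sec:prelim}, $\beta=0$ and $a=b/\ip b{G^{-1}b}^{1/2}$. Lemma~\ref{lem:rec} gives
\begin{equation}\label{eq:shadow}
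z_n=P_S(z_{n-1}-h_nG^{-1}b),\qquad h_n:=\lambda_n/\ip b{G^{-1}b}^{1/2}.
\end{equation}
Since $\epsilon_n\ge0$ and $\theta_0=0$, all $\theta_n$ and $\lambda_n$ are nonnegative. Since $z_n$ and $z_n-x_n$ are $G$-orthogonal, and $0$ is a fixed point of $T_\gamma$,
$$\lambda_{n+1}=\ip{u}{z_n+\gamma(z_n-x_n)}_G\le\|x_n\|_G\le\|x_0\|_G\le\sqrt{3/2}\,(1+\delta).$$
As $\ip b{G^{-1}b}\ge2/3$, we have $0\le h_n\le2$.

Define points $\zeta_n\in\Gamma$ as follows, starting from $\zeta_0:=p_1=z_0$ on the first segment. Suppose $\zeta_{n-1}$ has been placed on the $i$th segment. If $\zeta_{n-1}+h_nv_i\in[p_i,q_i]$, put $\zeta_{n-1}':=\zeta_{n-1}$. Otherwise put $\zeta_{n-1}':=p_{i+1}$ and increase $i$ by one. With the current value of $i$, set $\zeta_n:=\zeta_{n-1}'+h_nv_i$. This point lies on the current segment, since $h_n\le2\le\tau_i$. By \eqref{eq:exact}, \eqref{eq:shadow} and the nonexpansivity of $P_S$,
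$$\|z_n-\zeta_n\|_G\le\|z_{n-1}-\zeta_{n-1}\|_G+\|\zeta_{n-1}'-\zeta_{n-1}\|_G+h_n\|G^{-1}\rho_i\|_G.$$
The step sizes $h_n$ used on the $i$th segment sum to at most $\tau_i$. That segment is left at most once, and then $\|\zeta_{n-1}'-\zeta_{n-1}\|\le2\|v_i\|+\|p_{i+1}-q_i\|$. Now use $\|x\|\le\sqrt2\|x\|_G$ and $\|x\|_G,\|G^{-1}x\|_G\le\sqrt2\|x\|$, together with \eqref{eq:gaps} and \eqref{eq:choice}. For every $n$,
$$\|z_n-\zeta_n\|\le2\sum_i\big(2\|v_i\|+\|p_{i+1}-q_i\|+\tau_i\|\rho_i\|\big)\le12\delta=\frac14.$$
With \eqref{eq:far}, this proves the lower bound. A norm limit of $(z_n)$ would lie in $A\cap S$, because $\epsilon_n\to0$. So $(z_n)$ does not converge in norm, and by continuity of $P_S$ neither does $(x_n)$.
\end{proof}

The two theorems combine into an exact criterion.

\begin{corollary}[The threshold]\label{cor:iff}
Let $\H$ be an infinite dimensional Hilbert lattice, let $\gamma\in[0,1]$, and let $\sigma$ be any positive nonincreasing sequence. The following are equivalent.
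\begin{enumerate}[(a)]
\item $\sum_k\sigma_k/k<\infty$.
\item The sequence \eqref{eq:iter} converges in norm for every admissible $B$ with $\|B\|_\sigma\le1$, every closed hyperplane meeting $S$, and every initial point.
\end{enumerate}
\end{corollary}
\begin{proof}
Use \eqref{eq:abel} and Theorem~\ref{th:positive} in one direction, and Theorem~\ref{th:negative} in the other.
\end{proof}

\begin{ex}[Logarithmic decay]
In an infinite dimensional Hilbert lattice, consider admissible perturbations with
$$s_k(B)=O\Big(\frac1{\log k\,(\log\log k)^\alpha}\Big)\qquad(k\to\infty).$$
For $\alpha>1$, norm convergence always holds. For $\alpha=1$ it can fail. Indeed, take $\sigma_k=1/(\log k\,\log\log k)$ for large $k$. The operator of Theorem~\ref{th:negative} then satisfies $s_k(B)\le k^{-1}\sum_{i\le k}\sigma_i=O(\sigma_k)$.
\end{ex}

One may equally keep the inner product and perturb the cone. Recall that a \emph{Riesz basis} $(u_i)$ is the image of an orthonormal basis under a bounded invertible operator. The closed convex cone which it generates is $\{\sum_ic_iu_i:c\in\ell^2_+\}$. This cone is normal and generating, and induces a lattice order.

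\begin{corollary}[Cones of Riesz bases]\label{cor:riesz}
In a separable infinite dimensional Hilbert space, let $S$ be the cone generated by a Riesz basis with Gram matrix $G$. Define $T_\gamma$ as in \eqref{eq:iter}, using the projections of that space.
\begin{enumerate}[(a)]
\item If $G-I$ is in the Matsaev ideal, then $(T_\gamma^nx_0)$ converges in norm for every closed hyperplane $A$ meeting $S$, every $x_0$ and every $\gamma\in[0,1]$.
\item For each $\varepsilon>0$, there exist a Riesz basis with $G-I$ compact and $\|G-I\|\le\varepsilon$, a closed hyperplane $A$ with $A\cap S=\{0\}$, and a point $x_0$, such that $(T_\gamma^nx_0)$ fails to converge in norm for every $\gamma\in[0,1]$.
\end{enumerate}
\end{corollary}
\begin{proof}
The map $c\mapsto\sum_ic_iu_i$ is an isometry from $(\ell^2,\|\cdot\|_G)$ onto the space, and takes $\ell^2_+$ onto $S$. Every positive definite invertible $G$ is the Gram matrix of a Riesz basis. So (a) follows from Theorem~\ref{th:positive}, and (b) from Theorem~\ref{th:negative} with $\sigma_k=\varepsilon$ for all $k$.
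\end{proof}

\section{Conclusion}

The hyperplane theorem of \cite{BaB93,BST} is not a consequence of the order and the topology alone, since it is unstable under small compact changes of the inner product. It does tolerate every admissible change in the Matsaev ideal, and no weaker bound on the partial sums of the singular values suffices. This is a statement about classes of perturbations: an individual operator outside the ideal may be harmless, as diagonal operators on $\ell^2$ are.

Both proofs use the recursion $z_n=P_S(z_{n-1}-\lambda_nu)$, which is special to iterations such as \eqref{eq:iter}. We have not determined whether the threshold is the same for the remaining members of the three-parameter family in \cite[Ex.~3.5]{BST}. Nor do we know whether, for every $\sigma$, the operator in Theorem~\ref{th:negative} can be chosen with $s_k(B)\le\sigma_k$ term by term.

\end{document}
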